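# A short convergence proof for the splitting self-adaptive step size in the multiple-sets split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof that the algorithm of Tang, Zhu and Yu with splitting self-adaptive step size converges weakly to a solution of a consistent multiple-sets split feasibility problem in real Hilbert spaces. The only lemma is the elementary projection inequality. Neither nonexpansiveness nor the demiclosedness principle is used. The two relaxation parameters are assumed to be at least $\varepsilon$, with sum at most $2-\varepsilon$, for some $\varepsilon>0$, which covers the original hypotheses. After a change in one step, the proof also applies to the relaxed algorithm for level sets of convex functions whose subdifferentials are nonempty and bounded on bounded sets.

**MSC:** 90C25; 90C30; 47J25

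**Keywords:** multiple-sets split feasibility problem; self-adaptive step size; projection inequality; weak convergence

## 1 Introduction

In many inverse problems, some constraints act on the unknown and others act on its image under a linear operator $A$. Censor and Elfving [1] modelled this situation by the split feasibility problem (SFP), which has one convex set in each space. With radiation therapy planning in view, Censor *et al.* [2] allowed finitely many sets in each space and obtained the multiple-sets split feasibility problem (MSSFP). Byrne [3] solved the SFP by the CQ algorithm, and Yang [4] gave a relaxed version which projects only onto half-spaces.

The step sizes in [2–4] depend on $\|A\|$. López *et al.* [5] avoided this dependence for the SFP by computing the step size from the current residual. Zhao and Yang [6] and Wen *et al.* [7] gave such rules for the MSSFP. These rules are related to the step size of Polyak [8] and to the extrapolated projections of Pierra [9] and Combettes [10]. Tang *et al.* [11] assigned a separate self-adaptive step size to each of the two families of sets. Their main theorem [11, Theorem 3.1] states that, for a consistent problem and relaxation parameters in compact subintervals of $(0,1)$, the iterates converge weakly to a solution. Tian *et al.* [12] studied a step size of this kind for the multiple-sets split equality problem.

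We know of two routes to this theorem. The proof in [11] shows that two quotients tend to zero, bounds their denominators by Lipschitz continuity, and then quotes the demiclosedness principle and Opial's lemma. The other route can be assembled from operator theory. After a product space reformulation, each half of the step is an extrapolated Landweber operator. Cegielski [13, Theorem 8] proved that such operators inherit strong quasi-nonexpansiveness and demiclosedness; see also [14]. Cegielski *et al.* [15] showed how these properties pass to relaxations and convex combinations, and how they lead to weak convergence.

In this paper, we prove the theorem without quoting any of these results. One inequality is applied twice. At an iterate, it gives a single estimate which shows at once that the distances to solutions decrease and that all residuals are square summable. At a weak cluster point, it shows that this point is a solution. Uniqueness of the cluster point then follows from one identity. The outline is the classical one, and the individual devices are known (see Remark 3.1). Our contribution is to remove the intermediate results on which the two routes above depend.

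Section 2 contains the notation and the one lemma. The main theorem is proved in Section 3 and its relaxed version in Section 4. Section 5 gives two examples concerning the parameters, and Section 6 concludes.

## 2 Preliminaries

Throughout, $H_1$ and $H_2$ are real Hilbert spaces and $A:H_1\to H_2$ is a bounded linear operator with adjoint $A^*$. The sets $C_1,\dots,C_t\subseteq H_1$ and $Q_1,\dots,Q_r\subseteq H_2$ are closed and convex, with $t,r\ge1$. The MSSFP asks for a point of

$$
\Omega=\Big\{x\in\bigcap_{i=1}^t C_i : Ax\in\bigcap_{j=1}^r Q_j\Big\}, \tag{1}
$$

and it is called consistent if $\Omega\neq\emptyset$. The SFP is the case $t=r=1$. We fix arbitrary weights $\alpha_i>0$ and $\beta_j>0$, and put

$$
L=\sum_{i=1}^t\alpha_i+\|A\|^2\sum_{j=1}^r\beta_j>0 .
$$

This constant is needed only in the analysis.

Weak convergence is written $\rightharpoonup$, and a weak cluster point is the weak limit of a subsequence. We take for granted that every bounded sequence in a Hilbert space has a weak cluster point. Consequently, a bounded sequence with only one such point converges weakly to it. Note also that $x^k\rightharpoonup z$ implies $Ax^k\rightharpoonup Az$, because $\langle Ax^k,y\rangle=\langle x^k,A^*y\rangle$.

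For a nonempty closed convex subset $K$ of a Hilbert space $H$, the point of $K$ nearest to $y$ is denoted by $P_K(y)$. The following inequality is standard.

**Lemma 2.1** *Let $y\in H$ and $d=P_K(y)-y$. Then*

$$
\|d\|^2\le\langle d,w-y\rangle\quad\text{for all } w\in K. \tag{2}
$$

*Proof* Put $v=w-P_K(y)=w-y-d$. For $0<\tau\le1$, the point $P_K(y)+\tau v$ lies in $K$, so $\|d\|^2\le\|d+\tau v\|^2$. Expanding, dividing by $\tau$ and letting $\tau\to0$ gives $\langle d,v\rangle\ge0$, which is (2). □

## 3 Convergence of the iterative algorithm with splitting self-adaptive step size

Given $x^k\in H_1$, form the residuals

$$
d_i^k=P_{C_i}(x^k)-x^k,\qquad e_j^k=P_{Q_j}(Ax^k)-Ax^k, \tag{3}
$$

and put

$$
f_1^k=\sum_{i=1}^t\alpha_i\|d_i^k\|^2,\quad u_1^k=\sum_{i=1}^t\alpha_i d_i^k,\qquad
f_2^k=\sum_{j=1}^r\beta_j\|e_j^k\|^2,\quad u_2^k=\sum_{j=1}^r\beta_jA^*e_j^k .
$$

In this notation, the algorithm of [11] is

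$$
x^{k+1}=x^k+\lambda_1^ku_1^k+\lambda_2^ku_2^k,\qquad
\lambda_m^k=\frac{\rho_m^kf_m^k}{\|u_m^k\|^2}\quad(m=1,2). \tag{4}
$$

If $u_m^k=0$, the corresponding term is understood to be zero. The value of $\lambda_m^k$ then has no effect on the iteration, and we set $\lambda_m^k=\rho_m^k/L$.

We assume that there is $\varepsilon>0$ such that

$$
\rho_1^k\ge\varepsilon,\qquad\rho_2^k\ge\varepsilon,\qquad\rho_1^k+\rho_2^k\le2-\varepsilon\qquad\text{for all }k. \tag{5}
$$

The hypothesis in [11] is $0<\underline\rho_m\le\rho_m^k\le\overline\rho_m<1$ for $m=1,2$. It implies (5) with $\varepsilon=\min\{\underline\rho_1,\underline\rho_2,2-\overline\rho_1-\overline\rho_2\}$, so the next theorem contains [11, Theorem 3.1].

**Theorem 3.1** *Suppose that $\Omega\ne\emptyset$ and that (5) holds. Then, for every $x^0\in H_1$, the sequence $\{x^k\}$ given by (3) and (4) converges weakly to a point of $\Omega$.*

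*Proof* *Step 1: the estimate.* Fix $p\in\Omega$ and $k$, and omit the index $k$ except on the iterates. Put

$$
s=x^{k+1}-x^k,\qquad E=\lambda_1f_1+\lambda_2f_2 .
$$

Apply (2) to each $C_i$ with $(y,w)=(x^k,p)$, and to each $Q_j$ with $(y,w)=(Ax^k,Ap)$. Adding these inequalities with the weights $\lambda_1\alpha_i$ and $\lambda_2\beta_j$ gives

$$
E\le\langle s,p-x^k\rangle. \tag{6}
$$

By (4), we have $\|\lambda_mu_m\|\le\sqrt{\rho_m}\sqrt{\lambda_mf_m}$, so the Cauchy-Schwarz inequality gives $\|s\|^2\le(\rho_1+\rho_2)E$. It also gives $\|u_2\|^2\le\|A\|^2(\sum_j\beta_j)f_2\le Lf_2$ and $\|u_1\|^2\le(\sum_i\alpha_i)f_1\le Lf_1$. Hence, by (4) and (5),

$$
\|s\|^2\le(2-\varepsilon)E,\qquad\lambda_1,\lambda_2\ge\varepsilon/L. \tag{7}
$$

From (6) and (7),

$$
\|x^k-p\|^2-\|x^{k+1}-p\|^2=2\langle s,p-x^k\rangle-\|s\|^2\ge\varepsilon E\ge\frac{\varepsilon^2}{L}(f_1+f_2). \tag{8}
$$

Thus $\|x^k-p\|$ is nonincreasing, and so convergent, for every $p\in\Omega$. In particular, $\{x^k\}$ is bounded. The left side of (8) tends to zero, so $d_i^k\to0$ and $e_j^k\to0$ for all $i$ and $j$.

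*Step 2: weak cluster points are solutions.* Let $x^{k_n}\rightharpoonup z$. The points $w_n=Ax^{k_n}+e_j^{k_n}$ lie in $Q_j$ and converge weakly to $Az$. For $d=P_{Q_j}(Az)-Az$, inequality (2) gives

$$
\|d\|^2\le\langle d,w_n-Az\rangle\to0 .
$$

Hence $Az\in Q_j$. Replacing $A,Q_j,e_j^k$ by the identity, $C_i,d_i^k$ gives $z\in C_i$. Therefore $z\in\Omega$.

*Step 3: there is only one.* Let $z$ and $z'$ be weak cluster points. Both lie in $\Omega$, so by Step 1 the sequence

$$
\|x^k-z'\|^2-\|x^k-z\|^2=2\langle x^k-z,z-z'\rangle+\|z-z'\|^2
$$

converges. Its limit is $\|z-z'\|^2$ along a subsequence tending weakly to $z$, and $-\|z-z'\|^2$ along one tending weakly to $z'$. So $z=z'$, and the bounded sequence $\{x^k\}$ converges weakly to this point of $\Omega$. □

Taking $t=r=1$ recovers [11, Corollary 3.2].

**Corollary 3.2** *Suppose that the SFP with sets $C$ and $Q$ is consistent and that (5) holds. Write $e^k=P_Q(Ax^k)-Ax^k$. For every $x^0\in H_1$, the sequence*

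$$
x^{k+1}=x^k+\rho_1^k\big(P_C(x^k)-x^k\big)+\rho_2^k\frac{\|e^k\|^2}{\|A^*e^k\|^2}A^*e^k, \tag{9}
$$

*with the last term omitted when $A^*e^k=0$, converges weakly to a solution.*

**Remark 3.1** The use of (2) at a solution is the same as in [11]. The lower bound in (7) is the familiar fact that an extrapolated step is at least as long as the ordinary one. It appears in [9, 10] for parallel projections and in [13, Section 3] for Landweber operators. Here it replaces the limit argument for the quotients $(f_m^k)^2/\|u_m^k\|^2$ in [11]. Step 2 is the textbook proof that closed convex sets are weakly closed [16, Chapter 3], applied to the projected points. It replaces the demiclosedness principle. Step 3 is the usual argument behind Opial's lemma [16, 17].

**Remark 3.2** The proximity function $g$ of Censor *et al.* [2] satisfies $g(x^k)=\frac12(f_1^k+f_2^k)$. Under the assumptions of Theorem 3.1, summing (8) gives

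$$
\sum_{k=0}^\infty g(x^k)\le\frac{L}{2\varepsilon^2}\operatorname{dist}(x^0,\Omega)^2 .
$$

Hence $\min_{k<n}g(x^k)=O(1/n)$. Bounding the denominators by a constant, as in [11], gives only $\sum_k g(x^k)^2<\infty$.

## 4 Convergence of the relaxed iterative algorithm with splitting self-adaptive step size

We now adopt the assumptions of [11, Section 4].

(A1) The sets have the form $C_i=\{x:c_i(x)\le0\}$ and $Q_j=\{y:q_j(y)\le0\}$. The functions $c_i:H_1\to\mathbb R$ and $q_j:H_2\to\mathbb R$ are convex, and their subdifferentials are nonempty at every point and bounded on bounded sets.

(A2) At step $k$, subgradients $\xi_i^k\in\partial c_i(x^k)$ and $\eta_j^k\in\partial q_j(Ax^k)$ are chosen, and

$$
C_i^k=\{x:c_i(x^k)+\langle\xi_i^k,x-x^k\rangle\le0\},\qquad
Q_j^k=\{y:q_j(Ax^k)+\langle\eta_j^k,y-Ax^k\rangle\le0\}.
$$

Here $\xi\in\partial\varphi(x)$ means that $\varphi(x)+\langle\xi,y-x\rangle\le\varphi(y)$ for all $y$. It follows that the closed convex sets $C_i^k$ and $Q_j^k$ contain $C_i$ and $Q_j$, respectively. The relaxed algorithm is (4) with the residuals

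$$
d_i^k=P_{C_i^k}(x^k)-x^k,\qquad e_j^k=P_{Q_j^k}(Ax^k)-Ax^k \tag{10}
$$

in place of (3). The next theorem contains [11, Theorem 4.1].

**Theorem 4.1** *Suppose that $\Omega\ne\emptyset$ and that (5), (A1) and (A2) hold. Then, for every $x^0\in H_1$, the sequence $\{x^k\}$ given by (10) and (4) converges weakly to a point of $\Omega$.*

*Proof* For $p\in\Omega$, we have $p\in C_i^k$ and $Ap\in Q_j^k$, so Step 1 applies to these sets without change. Let $x^{k_n}\rightharpoonup z$ and choose $\eta\in\partial q_j(Az)$. The subgradient inequality and the inclusion $Ax^k+e_j^k\in Q_j^k$ give

$$
q_j(Az)+\langle\eta,Ax^k-Az\rangle\le q_j(Ax^k)\le-\langle\eta_j^k,e_j^k\rangle .
$$

The right side tends to zero, since $e_j^k\to0$ and $\{\eta_j^k\}$ is bounded by (A1). Passing to the limit along $k_n$ gives $q_j(Az)\le0$. Replacing $A,q_j,\eta_j^k,e_j^k$ by the identity, $c_i,\xi_i^k,d_i^k$ gives $c_i(z)\le0$. Thus $z\in\Omega$, and Step 3 finishes the proof. □

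The case $t=r=1$ recovers [11, Corollary 4.2].

**Corollary 4.2** *Suppose that the SFP is consistent and that (5), (A1) and (A2) hold with $t=r=1$. For every $x^0\in H_1$, the sequence (9), with $C^k$ and $Q^k$ in place of $C$ and $Q$, converges weakly to a solution.*

## 5 Examples

The following examples show that the bounds in (5) cannot be weakened to $\rho_1^k+\rho_2^k\le2$ or to $\rho_m^k>0$.

**Example 5.1** Let $H_1=H_2=\mathbb R$, let $A$ be the identity and let $C=Q=\{0\}$. Then (9) reads $x^{k+1}=(1-\rho_1^k-\rho_2^k)x^k$. If $\rho_1^k+\rho_2^k=2$ and $x^0=1$, then $x^k=(-1)^k$, which does not converge.

**Example 5.2** Let $H_1=\mathbb R^2$, $H_2=\mathbb R$, $A(a,b)=b$, $C=\{0\}\times\mathbb R$ and $Q=\{0\}$, so that $\Omega=\{(0,0)\}$. Step (9) multiplies the two coordinates by $1-\rho_1^k$ and $1-\rho_2^k$. Take $x^0=(1,1)$, $\rho_1^k=(k+2)^{-2}$ and $\rho_2^k=1/2$. Since $\prod_{n\ge2}(1-n^{-2})=1/2$, the iterates converge to $(1/2,0)\notin\Omega$.

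## 6 Conclusions

For a consistent MSSFP and parameters satisfying (5), weak convergence of the algorithm of Tang *et al.* follows directly from the projection inequality, the Cauchy-Schwarz inequality and weak sequential compactness. Under (A1) and (A2), the relaxed algorithm needs only the subgradient inequality in addition. The formula for the step sizes enters only through (7), so the same proofs apply to any other step sizes satisfying these two inequalities.

## References

1. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221-239 (1994)
2. Censor, Y, Elfving, T, Kopf, N, Bortfeld, T: The multiple-sets split feasibility problem and its applications for inverse problems. Inverse Probl. **21**, 2071-2084 (2005)
3. Byrne, C: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441-453 (2002)
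4. Yang, Q: The relaxed CQ algorithm solving the split feasibility problem. Inverse Probl. **20**, 1261-1266 (2004)
5. López, G, Martín-Márquez, V, Wang, F, Xu, HK: Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Probl. **28**, 085004 (2012)
6. Zhao, JL, Yang, Q: A simple projection method for solving the multiple-sets split feasibility problem. Inverse Probl. Sci. Eng. **21**, 537-546 (2013)
7. Wen, M, Peng, JG, Tang, YC: A cyclic and simultaneous iterative method for solving the multiple-sets split feasibility problem. J. Optim. Theory Appl. **166**, 844-860 (2015)
8. Polyak, BT: Minimization of unsmooth functionals. USSR Comput. Math. Math. Phys. **9**(3), 14-29 (1969)
9. Pierra, G: Decomposition through formalization in a product space. Math. Program. **28**, 96-115 (1984)
10. Combettes, PL: Hilbertian convex feasibility problem: convergence of projection methods. Appl. Math. Optim. **35**, 311-330 (1997)
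11. Tang, Y, Zhu, C, Yu, H: Iterative methods for solving the multiple-sets split feasibility problem with splitting self-adaptive step size. Fixed Point Theory Appl. **2015**, 178 (2015)
12. Tian, D, Shi, L, Chen, R: Iterative algorithm for solving the multiple-sets split equality problem with split self-adaptive step size in Hilbert spaces. J. Inequal. Appl. **2016**, 34 (2016)
13. Cegielski, A: Landweber-type operator and its properties. arXiv:1411.1904
14. Cegielski, A, Reich, S, Zalas, R: Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators. arXiv:1812.07450
15. Cegielski, A, Reich, S, Zalas, R: Regular sequences of quasi-nonexpansive operators and their applications. arXiv:1710.00534
16. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer (2011)
17. Opial, Z: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591-597 (1967)
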